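# Hypergraph Vertex Cover and Independent Set Stay Hard When Small Linear Programs Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazzi, Fiorini, Pokutta and Svensson observed that a linear program (LP) tailored to a graph can outperform efficient algorithms. Every $n$-vertex graph has a linear-size LP for independent set with integrality gap $O(\sqrt n)$, although a factor $n^{1-\epsilon}$ is NP-hard to achieve. Their LP is itself a poor approximation, which leaves open whether a *good* small LP implies a good algorithm.

We show that it does not, under standard assumptions, even if every induced subinstance has such an LP. For every $q\ge4$, vertex cover is NP-hard under randomized reductions on a hereditary class of $q$-uniform hypergraphs that have *exact* LPs of quadratic size. Assuming that 3-SAT has no randomized algorithm with running time $2^{O(|\psi|^\epsilon)}$ on formulas $\psi$, we obtain two further hereditary classes. The first consists of graphs with linear-size LPs of constant gap, on which independent set cannot be approximated in polynomial time within $2^{(\log n)^{1-\epsilon}}$. The second consists of hypergraphs of constant uniformity with linear-size LPs of gap $1+\epsilon$, on which it cannot be approximated in polynomial time within $1/\epsilon$.

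**Keywords:** Extended formulations, Hardness of approximation, Independent set, Linear programming, Vertex cover.

## 1 Introduction

A compact linear description of an optimization problem is usually regarded as an algorithm for it. This is one reason for studying the size of LP relaxations. The strongest lower bounds, however, concern a more generous model, in which the LP may depend on the input graph in an arbitrary way. Bazzi, Fiorini, Pokutta and Svensson [3] proved that even in this model no polynomial-size LP approximates vertex cover within $2-\epsilon$.

They also noticed that the model is more powerful than polynomial time. From an observation of Feige and Jozeph [11] they derived, for every graph, an LP of size $O(n)$ that approximates independent set within $O(\sqrt n)$. Polynomial-time algorithms cannot reach $n^{1-\epsilon}$ unless NP has randomized polynomial-time algorithms [16].

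This raises a basic question about the model. *Suppose that an instance has a small LP that is exact, or nearly so. Does this make the problem easy?* The converse fails, since matching is easy and has no small exact LP [22].

For arbitrary polytopes the answer is negative for a trivial reason: the solutions of a uniquely satisfiable formula form a single point. This device is not available for covering and packing problems. An LP for a hypergraph must handle all vertex weights, hence all induced subhypergraphs, and these usually encode arbitrary subproblems of the original instance. Nor can a solution be hidden among few others. If a hypergraph of bounded rank has polynomially many maximal independent sets, they can be listed in polynomial time [9]. A hard instance must therefore have a very large family of solutions, all of which fit in one small LP.

### Contribution

We answer the question in the negative for exact LPs, for LPs with gap $1+\epsilon$, and for LPs with constant gap.

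An *LP relaxation* of independent set on a hypergraph $H=(V,E)$ is a polyhedron, in any dimension, with a linear map to $\mathbb R^V$ whose image contains the indicator vector of every independent set. Its *size* is its number of inequalities. It has *gap at most $\rho$* if, for every $w\in\mathbb R^V_+$, the maximum of $w^{\mathsf T}x$ over the image is at most $\rho$ times the maximum weight of an independent set. Such an LP is also a relaxation in the sense of [3]. The map $x\mapsto\mathbf 1-x$ turns an LP of gap $1$ into an exact LP for weighted vertex cover.

Let $\mathcal H_q(\Sigma,\rho)$ be the class of $q$-uniform hypergraphs in which *every* induced subhypergraph, say on $n$ vertices, has an LP relaxation of size at most $\Sigma(n)$ and gap at most $\rho$. This class is hereditary.

The algorithms below may be randomized with bounded error. They receive the hypergraph but not the LP, and they need only be correct on the class. They only have to handle unit weights, and only have to output a value.

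**Theorem 1.1.** *Fix $q\ge4$. If the minimum size of a vertex cover can be computed in polynomial time on $\mathcal H_q(12n^2,1)$, then $\mathrm{NP}=\mathrm{RP}$.*

The second theorem concerns ordinary graphs and the problem considered in [3].

**Theorem 1.2.** *For every $\epsilon\in(0,1)$ there is a constant $\rho$ with the following property. If the independence number can be approximated in polynomial time within a factor $2^{(\log n)^{1-\epsilon}}$ on the graph class $\mathcal H_2(8n,\rho)$, then satisfiability of 3-CNF formulas $\psi$ can be decided with bounded error in time $2^{O(|\psi|^\epsilon)}$.*

For hypergraphs the gap can be brought arbitrarily close to $1$.

**Theorem 1.3.** *For every $\epsilon\in(0,1)$ there is an integer $q$ with the following property. If the independence number can be approximated in polynomial time within a factor $1/\epsilon$ on $\mathcal H_q(8n,1+\epsilon)$, then satisfiability of 3-CNF formulas $\psi$ can be decided with bounded error in time $2^{O(|\psi|^\epsilon)}$.*

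The conclusions of the last two theorems contradict the randomized Exponential Time Hypothesis. All our LPs have coefficients of logarithmic bit length, so they can be solved in polynomial time once they are known.

### Related work

The study of general LP formulations goes back to Yannakakis [24]. Exponential lower bounds for exact formulations were proved in [12, 22]. Chan, Lee, Raghavendra and Steurer [4] showed that, in the worst case over instances of a constraint satisfaction problem, polynomial-size LPs are no stronger than constantly many rounds of the Sherali–Adams hierarchy. Their size bounds were improved in [19], and exponential bounds for semidefinite programs were recently obtained in [18, 20]. Under its complexity assumption, Theorem 1.2 shows that no efficiently computable bound for independent set stays within a constant factor of the best small LP on every individual graph.

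The closest earlier result is the one in [3, Section 5] and [11] described above. There the LP beats algorithms by a polynomial factor, which is more than in Theorem 1.2, but its own gap is also polynomial. We know of no earlier separation for these problems in which the LP is exact or has bounded gap.

Our proofs use several known ideas:

- isolation of a satisfying assignment [23];
- the textbook reduction from 3-SAT to vertex cover [13], with subdivided edges [21];
- low-degree tests on surfaces through the queried points [1, 8], and proofs that are determined by the witness [14];
- encodings of constant degree and subexponential length, as in Khot [17];
- subsampling of constraints [7], conflict graphs [10], and contention resolution [5].

### Outline

Section 3 proves Theorem 1.1. We start from a graph that encodes a formula and *add* independent sets, by letting a falsified clause release one layer of edges. The enlarged family is a union of polynomially many easy families, and its optimum still decides the formula.

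Section 4 builds a test in which all labelings but one perform badly. Section 5 sparsifies the test so that the bad labelings satisfy only degenerate subgraphs. An LP can express this property, which gives Theorem 1.2. Section 6 hides the bad labelings inside an approximate uniform matroid, which gives Theorem 1.3.

## 2 Preliminaries

### 2.1 Hypergraphs and polytopes

A set is *independent* in a hypergraph if it contains no hyperedge. The largest size of such a set is $\alpha(H)$. The induced subhypergraph $H[W]$ consists of the hyperedges contained in $W$.

If all hyperedges of $H$ have size at most $q$, let $H^{(q)}$ be the $q$-uniform hypergraph formed by all $q$-sets that contain a hyperedge of $H$. A set is independent in $H^{(q)}$ exactly when it is independent in $H$ or has fewer than $q$ elements.

We use two polyhedral facts.

- A chordal graph on $n$ vertices is perfect and has at most $n$ maximal cliques. Its independent set polytope is therefore described by at most $2n$ inequalities [6].
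- If nonempty polytopes $P_1,\dots,P_k$ are described by $s_1,\dots,s_k$ inequalities, then the convex hull of their union is the projection of a polytope with $\sum_i(s_i+1)$ inequalities [2].

We also use two standard estimates. First, $\sum_{j\le k}\binom xj\le(ex/k)^k$ for $1\le k\le x$. Second, a sum of independent indicator variables with mean at most $\mu$ is at least $j$ with probability at most $(e\mu/j)^j$.

### 2.2 Isolation and low-degree testing

**Theorem 2.1** (Valiant and Vazirani [23]). *A randomized polynomial-time algorithm maps a 3-CNF formula $\psi$ to a NAND circuit of size $O(|\psi|^2)$ as follows. If $\psi$ is unsatisfiable, so is the circuit. Otherwise, the circuit has exactly one satisfying input with probability $\Omega(1/|\psi|)$.*

By repetition, it therefore suffices to decide, with bounded error, circuits that have at most one satisfying input. Introducing a variable for each gate turns such a circuit into a 3-CNF formula with at most one satisfying assignment. Algorithms are always stopped at their time bound when run outside their promise.

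We need the following weak form of the line-versus-point theorem of Harsha, Kumar, Saptharishi and Sudan [15], which improves on Arora and Sudan [1].

**Theorem 2.2.** *There is an absolute integer $\kappa\ge1$ with the following property. Let $0<\gamma\le1/2$, let $r\ge1$, let $\mathbb F$ be a finite field with $|\mathbb F|\ge(r/\gamma)^\kappa$, and let $f:\mathbb F^m\to\mathbb F$. Suppose that univariate polynomials $g_{x,y}$ of degree at most $r$ satisfy*
$$\Pr_{x,y\in\mathbb F^m,\ s\in\mathbb F}\,[\,g_{x,y}(s)=f(x+sy)\,]\ge\gamma .$$
*Then some polynomial of total degree at most $r$ agrees with $f$ on at least a $\gamma^\kappa$ fraction of $\mathbb F^m$.*

## 3 Exact LPs for $q$-Uniform Vertex Cover

### 3.1 The reduction

Take a 3-CNF formula with at most one satisfying assignment, in which no clause contains a variable twice. Add the *trivial clause* $x\vee\bar x$ for every variable $x$, and call the resulting clauses $C_1,\dots,C_t$. A set of literals that contains no complementary pair and meets every $C_i$ is then a complete satisfying assignment.

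**The graph.** We first build a graph $G$ from three kinds of pieces.

1. For each variable $x$, there is an edge $z_xz_{\bar x}$.
2. For each clause $C_j$, there is a clique $\{r_{j,\ell}:\ell\in C_j\}$.
3. For each $j$ and each $\ell\in C_j$, there is a path with its own internal vertices,
$$z_{\bar\ell},\ a_0,\ b_0,\ a_1,\ b_1,\ \dots,\ a_t,\ b_t,\ r_{j,\ell}.$$
We call this path a *strand* of $C_j$.

On every strand of $C_j$, give the edge $b_{i-1}a_i$ the color $i$, for each $i\in[t]\setminus\{j\}$. All other edges are uncolored. Let $E_i$ be the set of edges of color $i$, and let $T_i=\{z_\ell:\ell\in C_i\}$.

**The hypergraph.** The hypergraph $H$ has the same vertices as $G$. Its hyperedges are:

1. the uncolored edges;
2. the sets $e\cup\{z\}$ with $e\in E_i$ and $z\in T_i$, for some $i$;
3. the sets $e\cup e'$, where $e$ and $e'$ have different colors.

Thus an independent set of $H$ may contain edges of one color $i$, provided that it does not satisfy clause $C_i$.

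Let $G_i$ be obtained from $G$ by deleting the edges $E_i$ and the vertices $T_i$. If the formula is satisfiable, let $Z^*$ be the set of vertices of the true literals, and let $G_*$ be obtained from $G$ by deleting all neighbors of $Z^*$.

**Lemma 3.1.** *A set is independent in $H$ if and only if it is an independent set of some $G_i$, or of $G_*$ when that graph exists. All these graphs are chordal.*

*Proof.* An independent set of $G_i$ or $G_*$ contains no hyperedge of any of the three types.

Conversely, let $I$ be independent in $H$. If $I$ contains an edge of color $i$, then it avoids $T_i$ and contains no edge of $G$ outside $E_i$. So it is independent in $G_i$.

Otherwise $I$ is independent in $G$. If it misses some $T_i$, it is independent in $G_i$. If it meets every $T_i$, its literal vertices form a satisfying assignment. They then equal $Z^*$, and $I$ is independent in $G_*$.

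For chordality, note that a cycle of $G$ either lies in a clause clique or contains whole strands. No whole strand survives in $G_*$, because every literal vertex is deleted or isolated. In $G_i$, only strands of $C_i$ can survive. If $C_i$ is trivial, both of its literal vertices are deleted and none survives. Otherwise these strands join one clique to the edges of distinct variables, so they lie on no cycle. Hence every cycle of these graphs is a triangle. ∎

The edges $z_xz_{\bar x}$, the clause cliques and the edges $a_ib_i$ partition the vertices into uncolored cliques. Let $K$ be the number of these cliques. Then $\alpha(H)\le K$.

**Lemma 3.2.** *We have $\alpha(H)=K$ if and only if the formula is satisfiable.*

*Proof.* Suppose the formula is satisfiable. Take $Z^*$ and, for each $j$, one vertex $r_{j,\ell}$ with $\ell$ true. Add all vertices $a_i$ on the strands of the chosen vertices $r_{j,\ell}$, and all vertices $b_i$ on the other strands. This set has size $K$ and is independent in $G$, hence in $H$.

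Suppose the formula is unsatisfiable and $I$ is independent in $H$ with $|I|=K$. Then $I$ meets every clique of the partition. By Lemma 3.1, it is independent in some $G_i$. Let $r_{i,\ell}\in I$. The strand of this vertex has no edge of color $i$, so $I$ must contain $a_t,a_{t-1},\dots,a_0$ on it. Hence $z_{\bar\ell}\notin I$, and therefore $z_\ell\in I$. This is impossible, because $z_\ell\in T_i$. ∎

### 3.2 The LP

**Lemma 3.3.** *For every $q\ge4$, we have $H^{(q)}\in\mathcal H_q(12n^2,1)$.*

*Proof.* Let $W$ be a set of $n\ge1$ vertices. We claim that the independent sets of $H[W]$ are the independent sets of at most $n+1$ chordal graphs on subsets of $W$.

If $n\ge t$, this follows from Lemma 3.1. If $n<t$, then $W$ contains no whole strand, so $G[W]$ is chordal. In that case we use $G[W]$, together with the restrictions to $W$ of those $G_i$ for which an edge of color $i$ lies in $W$. There are at most $n/2$ such colors. This proves the claim.

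The independent set polytope of $H^{(q)}[W]$ is the convex hull of the polytopes of these graphs and of $\{x\in[0,1]^W:\sum_vx_v\le q-1\}$. By Section 2.1 it has an exact formulation of size at most $(n+2)(2n+2)\le12n^2$. ∎

*Proof of Theorem 1.1.* For fixed $q$, the hypergraph $H^{(q)}$ can be built in polynomial time. It lies in the class by Lemma 3.3. We may assume $K\ge q$, since otherwise the formula has bounded size. By Lemma 3.2, the formula is satisfiable exactly when $H^{(q)}$ has a vertex cover of size $|V(H)|-K$. Theorem 2.1 now gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 4 A Test with at Most One Good Proof

In Sections 4–6 we fix an integer $r\ge1$ and a circuit of size $M$ with at most one satisfying input. We work over a field $\mathbb F$ of prime order $Q$, where $Q$ is sufficiently large in terms of $r$.

### 4.1 Encoding the circuit

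Introduce a variable $z_o$, and one variable for each input and each gate. Write down the following equations:

- $z_i^2-z_iz_o=0$ for every input $i$;
- $z_kz_o-z_o^2+z_iz_j=0$ for every gate $k=\mathrm{NAND}(i,j)$;
- $z_kz_o-z_o^2=0$ for the output gate $k$.

Add dummy variables with equations $z_iz_o=0$, and repeat equations, until both the variables and the equations are indexed by $J=[h]^r$, where $2\le h=O(M^{1/r})$. The system has the form
$$\sum_{i,j\in J}A_{c,i,j}\,z_iz_j=0\qquad(c\in J).$$
Its solutions with $z_o=1$ correspond bijectively to satisfying inputs. Fix a triple with $A_{c_0,i_0,j_0}=1$.

For $x=(x^1,\dots,x^r)\in(\mathbb F^h)^r$ and $i\in J$, put $\hat x_i=\prod_kx^k_{i_k}$. We identify an index $i\in J$ with the corresponding tuple of unit vectors. The set of *points* is
$$P=\big(\mathbb F^{[h]^5}\big)^r=\mathbb F^m,\qquad m=rh^5\ge32,\qquad N=|P|=Q^m .$$

For $u,v,w,x,y\in(\mathbb F^h)^r$ we define two points.

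- The point $[u,v,w,x,y]$ has $k$-th component $u^k\otimes v^k\otimes w^k\otimes x^k\otimes y^k$.
- The point $[u]$ has $k$-th component $\sum_{i,j\in[h]}u^k\otimes e_i\otimes e_j\otimes e_i\otimes e_j$.

A polynomial $f$ on $P$ that is linear in each of the $r$ components has a coefficient array $T$ indexed by $J^5$, and
$$f([u,v,w,x,y])=\sum T_{c,i,j,i',j'}\,\hat u_c\hat v_i\hat w_j\hat x_{i'}\hat y_{j'},\qquad f([u])=\sum T_{c,i,j,i,j}\,\hat u_c .$$
If the system has a solution $z$ with $z_o=1$, let $f^*$ be the polynomial with $T_{c,i,j,i',j'}=A_{c,i,j}z_{i'}z_{j'}$.

**The test.** For any function $f$ on $P$, write $Z_f(x)=f([c_0,i_0,j_0,x,o])$. A *seed* $\omega$ consists of uniformly random $\lambda\in\mathbb F^r$, $X\in P$ and $u,v,w,x,y\in(\mathbb F^h)^r$. The test accepts if all of the following hold:

1. $f(\lambda_1X^1,\dots,\lambda_rX^r)=\lambda_1\cdots\lambda_r\,f(X)$;
2. $f([u,v,w,x,y])=Z_f(x)\,Z_f(y)\sum A_{c,i,j}\hat u_c\hat v_i\hat w_j$;
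3. $f([u])=0$;
4. $Z_f(o)=1$.

The test reads $f$ at seven points $p_1(\omega),\dots,p_7(\omega)$.

**Lemma 4.1.** *If $f^*$ exists, it is always accepted. Every other polynomial of total degree at most $r$ is accepted with probability at most $5r/Q$.*

*Proof.* The first claim follows by substitution.

For the second, each check is an equation between polynomials in the seed of degree at most $5r$. By the Schwartz–Zippel lemma, it suffices to show that $f=f^*$ whenever all four are polynomial identities.

The first identity makes $f$ linear in each component. Put $z_i=Z_f(i)$. Substituting unit tuples in the second identity gives $T_{c,i,j,i',j'}=A_{c,i,j}z_{i'}z_{j'}$. The third then says that $z$ solves the system, and the fourth says that $z_o=1$. ∎

### 4.2 Blocks and labels

Let $\Lambda_1,\dots,\Lambda_7$ be the Lagrange polynomials for $1,\dots,7\in\mathbb F$, and let $\Pi(t)=\prod_{i=1}^7(t-i)$. A *block* is a tuple $\beta=(\omega,\xi,\xi',\eta)$, where $\omega$ is a seed and $\xi,\xi',\eta\in P$. It defines the map
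$$\phi_\beta(t,s)=\sum_{i=1}^7\Lambda_i(t)\,p_i(\omega)+\Pi(t)(\xi+t\xi')+s\eta .$$
Let $S=(\mathbb F\setminus\{1,\dots,7\})\times\mathbb F$, so that $Q^2/2\le|S|\le Q^2$. We call $\phi_\beta(S)$ the *surface* of $\beta$. The following properties are immediate from the formula.

- **(B1)** For a uniformly random block and fixed $t\notin\{1,\dots,7\}$, the pair $(\phi_\beta(t,0),\eta)$ is uniform on $P^2$.
- **(B2)** For a uniformly random block and distinct $\sigma,\sigma'\in S$, the pair $(\phi_\beta(\sigma),\phi_\beta(\sigma'))$ is uniform on $P^2$.
- **(B3)** If $\eta\ne0$, every point has at most $Q$ preimages in $S$.

A *label* of $\beta$ is a polynomial $g(t,s)$ of total degree at most $8r$ and degree at most $r$ in $s$, such that the values $g(1,0),\dots,g(7,0)$ pass the test with seed $\omega$. A block has at most $Q^a$ labels, where $a=(8r+1)(r+1)$.

If $f^*$ exists, then $f^*\circ\phi_\beta$ is a label, which we call *correct*. All other labels are *wrong*. In particular, all labels are wrong when the circuit is unsatisfiable.

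A partial function $f$ from $P$ to $\mathbb F$ *agrees* with $g$ at $\sigma\in S$ if $f(\phi_\beta(\sigma))$ is defined and equals $g(\sigma)$. Let $\theta_\beta(f)$ be the largest fraction of $S$ on which $f$ agrees with a wrong label of $\beta$, or $0$ if there is no wrong label. Put $\delta=Q^{-1/(5\kappa)}$.

**Lemma 4.2.** *Every partial function $f$ satisfies $\mathbb E_\beta\,\theta_\beta(f)\le\delta$.*

*Proof.* We may assume that $f$ is total. For each block that has a wrong label, fix one, $g_\beta$, attaining $\theta_\beta(f)$. The other blocks contribute nothing. Put $\gamma=Q^{-1/(4\kappa)}$ and $\zeta=\gamma^\kappa/2=Q^{-1/4}/2$.

Let $\mathcal L$ be the set of polynomials of degree at most $r$ that agree with $f$ on at least a $\zeta$ fraction of $P$. Two distinct such polynomials agree with each other on at most an $r/Q$ fraction. By inclusion–exclusion, any $k$ members of $\mathcal L$ satisfy $k\zeta-\binom k2r/Q\le1$. This fails for $k=\lceil2/\zeta\rceil$, so $|\mathcal L|\le2/\zeta$. Let $W$ be the set of points at which $f$ agrees with some member of $\mathcal L$.

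*Agreement outside $W$.* Define $f'$ by replacing the values of $f$ on $W$ with independent random values. By Hoeffding's inequality, a fixed polynomial agrees with $f'$ on at least $\zeta N$ points of $W$ with probability at most $\exp(-\zeta^2N/2)$. There are at most $Q^{(m+1)^r}$ polynomials of degree at most $r$, and $\zeta^2N/2=Q^{m-1/2}/8>(m+1)^r\ln Q$. So we can fix $f'$ for which this happens to none of them.

Outside $W$, every such polynomial agrees with $f'$ on fewer than $\zeta N$ points. Its total agreement with $f'$ is therefore less than $\gamma^\kappa$. By Theorem 2.2, every assignment of polynomials of degree at most $r$ to lines has agreement less than $\gamma$ with $f'$.

By (B1), the polynomials $g_\beta(t,\cdot)$ form a randomized assignment to uniformly random lines. So the probability, over $\beta$ and $\sigma$, that $f$ agrees with $g_\beta$ at $\sigma$ and $\phi_\beta(\sigma)\notin W$ is less than $\gamma$.

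*Agreement inside $W$.* Here $g_\beta(\sigma)=f_0(\phi_\beta(\sigma))$ for some $f_0\in\mathcal L$. Fix $f_0$.

If $g_\beta\ne f_0\circ\phi_\beta$, this equality holds for at most a $16r/Q$ fraction of $S$. If $g_\beta=f_0\circ\phi_\beta$, then $f_0\ne f^*$, because $g_\beta$ is wrong. Moreover $f_0$ passes the test with the seed of $\beta$. By Lemma 4.1, this has probability at most $5r/Q$.

Altogether, $\mathbb E_\beta\,\theta_\beta(f)\le\gamma+(2/\zeta)(21r/Q)\le\delta$. ∎

## 5 LPs with Constant Gap for Independent Set in Graphs

Lemma 4.2 bounds the total number of constraints that wrong labels can satisfy. An LP must cope with arbitrary weights, so we need a bound that holds on every subset of the constraints.

### 5.1 Sparsifying the test

Put $D=\lfloor\delta^{-1/20}\rfloor$ and $b=200\kappa$. Then $\delta\le D^{-20}$ and $D^{100}\le Q\le D^b$.

Sample $N$ blocks independently. For each of them, sample $D$ independent uniform elements of $S$, called its *slots*. Define a bipartite graph $B$ whose *nodes* are the $N$ sampled blocks and the $N$ points. A slot $\sigma$ of $\beta$ gives an edge $e$ from $\beta$ to $\phi_\beta(\sigma)$, and we write $\sigma_e=\sigma$. We discard the slot if $\beta$ has $\eta=0$, or if an earlier slot of $\beta$ gives the same point. Thus $B$ is a simple graph.

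Call a set $F$ of edges *wrongly satisfiable* if there are a partial function $f$ and wrong labels $g_\beta$ such that $f$ agrees with $g_\beta$ at $\sigma_e$ for every edge $e\in F$, where $\beta$ is the block of $e$.

**Lemma 5.1.** *There is a constant $d=d(r)$ such that the following hold with probability at least $0.99$.*

1. *The graph $B$ has at least $ND/2$ edges.*
2. *In every wrongly satisfiable set, each edge can be assigned to one of its ends so that no node receives more than $d$ edges.*

*Proof.* By (B3), a slot is discarded with probability at most $1/N+2D/Q\le3D/Q$. So the first statement fails with probability at most $6D/Q$. We prove the second in four steps.

*Step 1: dense subgraphs are large.* Fix a set $U$ of $u$ sampled blocks, where $1\le u\le N/Q^{17}$. Their surfaces cover at most $uQ^2$ points. By (B2), another block has two distinct points of its surface among these with probability at most $Q^8(u/N)^2$. The probability that some set of $u$ blocks has $2u$ such other blocks is at most
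$$\binom Nu\binom N{2u}\Big(\frac{Q^8u^2}{N^2}\Big)^{2u}\le\Big(\frac{e^3Q^{16}u}{4N}\Big)^u\le(6/Q)^u .$$
Outside an event of probability $12/Q$, this happens for no such $u$.

It follows that every nonempty subgraph of $B$ with minimum degree greater than $16$ has more than $N/Q^{17}$ blocks. Indeed, suppose that it has $j\le N/Q^{17}$ blocks. Then $j\ge17$. Choose a random set $U$ of $u=\lfloor j/4\rfloor\ge j/5$ of these blocks.

A given block of the subgraph lies in $U$ with probability at most $1/4$. Fix two of its neighbors. Each is adjacent to at least $16$ other blocks of the subgraph, so it misses the surfaces of $U$ with probability at most $(4/5)^{16}<1/8$. Hence, for some $U$, at least $j/2\ge2u$ blocks outside $U$ have two points on the surfaces of $U$. This is a contradiction.

*Step 2: a first bound on blocks with large agreement.* Put $\tau=1/(2D^3)$. Let $k$ be an integer with $N/Q^{18}\le k\le N$, and let $f$ be defined on at most $k$ points. Write $p=\Pr_\beta[\theta_\beta(f)\ge\tau]$.

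Lemma 4.2 gives $p\le\delta/\tau$. For a second bound, let $Y$ count the $\sigma\in S$ with $\phi_\beta(\sigma)$ in the domain of $f$. If $\theta_\beta(f)\ge\tau$, then $Y\ge\tau|S|\ge2$. By (B2), we have $\mathbb E[Y(Y-1)]\le|S|^2(k/N)^2$. Hence $p\le2(k/N)^2/\tau^2$. The geometric mean of the two bounds gives
$$Np\le k\sqrt{2\delta/\tau^3}=4k\sqrt{\delta D^9}\le k/D^2 .$$

Let $c_1=21b$. The probability that at least $c_1k$ sampled blocks have $\theta_\beta(f)\ge\tau$ is at most $D^{-c_1k}\le Q^{-21k}$. There are at most $(eNQ/k)^k\le Q^{20k}$ choices of $f$. So, outside an event of probability $2/Q$, fewer than $c_1k$ sampled blocks have $\theta_\beta(f)\ge\tau$, for all such $k$ and $f$.

*Step 3: few blocks are heavy.* Let $v$ be an integer with $N/Q^{17}\le v\le2N$, and let $f$ be defined on at most $v$ points. Call a sampled block with $\eta\ne0$ *heavy* if $\theta_\beta(f)>D^{-2}$, and *light* otherwise. We claim that at most $6c_1v/D$ blocks are heavy.

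Form $f'$ by keeping each point of the domain of $f$ independently with probability $1/D$. For a heavy block, let $S'\subseteq S$ be the set on which $f$ agrees with a best wrong label, so $|S'|>|S|/D^2$. The number of elements of $S'$ whose point is kept has mean $|S'|/D$. By (B3), its variance is at most $Q|S'|/D$. Chebyshev's inequality shows that $\theta_\beta(f')<\tau$ with probability at most $4QD/|S'|\le8D^3/Q\le1/8$.

By Markov's inequality, at least half of the heavy blocks have $\theta_\beta(f')\ge\tau$ with probability at least $3/4$. With probability at least $1/2$, the function $f'$ is defined on at most $2v/D$ points. Fix $f'$ with both properties and apply Step 2 with $k=\lceil2v/D\rceil\le3v/D$. This proves the claim.

*Step 4: light blocks contribute few edges.* Condition on the sampled blocks. Fix $v$ and $f$ as in Step 3, a set of at most $v$ light blocks, and a wrong label for each of them. There are at most $Q^{19v}$ choices of $f$, and at most $(eNQ^a/v)^v\le Q^{(a+18)v}$ choices of labeled blocks.

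These blocks have at most $vD$ slots. At each slot, $f$ agrees with the label independently with probability at most $D^{-2}$. Let $c_2=(a+38)b$. The probability of at least $c_2v$ agreements is at most $D^{-c_2v}\le Q^{-(a+38)v}$. So, outside an event of probability $2/Q$, there are fewer than $c_2v$ agreements for all these choices.

*Conclusion.* The failure probabilities sum to less than $0.01$. Put $d=2(6c_1+c_2)$, and suppose that a wrongly satisfiable set contains a nonempty subgraph with minimum degree greater than $d$. Let $v$ be the number of nodes of this subgraph, and restrict $f$ to its points.

By Step 1, we have $v>N/Q^{17}$. By Step 3, at most $6c_1v$ edges of the subgraph are at heavy blocks. By Step 4, at most $c_2v$ are at light blocks. But the subgraph has more than $dv/2$ edges, a contradiction.

We can therefore repeatedly remove a node of degree at most $d$ and assign its remaining edges to it. ∎

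### 5.2 The graph and its LP

Assume that $B$ satisfies Lemma 5.1. The graph $G$ has a vertex $u=(e,g)$ for each edge $e$ of $B$ and each label $g$ of the block of $e$. This vertex gives the *value* $g$ to the block of $e$, and the value $g(\sigma_e)$ to the point of $e$. Two vertices are adjacent if they give different values to the same node. In particular, an independent set has at most one vertex on each edge of $B$.

Let $I^*$ be the set of vertices with correct labels. It is independent. For every independent set $I$, the edges of the vertices in $I\setminus I^*$ form a wrongly satisfiable set. Consequently,
$$\alpha(G)\ge ND/2\ \text{ if the circuit is satisfiable},\qquad\alpha(G)\le2dN\ \text{ otherwise}.\tag{5.1}$$

**Lemma 5.2.** *We have $G\in\mathcal H_2(8n,8d+9)$.*

*Proof.* Fix a set $W$ of $n$ vertices, and put $W'=W\setminus I^*$. For $u\in W\cap I^*$, use a variable $0\le x_u\le1$.

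For $u\in W'$ whose edge has ends $\nu,\nu'$, use variables $x_{u,\nu},x_{u,\nu'}\ge0$, and set $x_u=x_{u,\nu}+x_{u,\nu'}$. Also use a variable $y_{\nu,\lambda}$ whenever some vertex of $W'$ gives the value $\lambda$ to the node $\nu$. Impose the following constraints, where $u$ ranges over $W'$ and constraints with an empty sum are omitted:
$$\sum_{u\text{ on }e\text{ giving }\lambda\text{ to }\nu}x_u\le y_{\nu,\lambda}\qquad\text{for all edges }e,\text{ ends }\nu\text{ of }e,\text{ and values }\lambda,\tag{5.2}$$
$$\sum_\lambda y_{\nu,\lambda}\le1,\qquad\sum_ux_{u,\nu}\le d\qquad\text{for all nodes }\nu.\tag{5.3}$$
There are at most $8n$ inequalities, and they imply $y\ge0$.

*Feasibility.* Given an independent set, let $y$ record the values given by its vertices in $W'$. Split each $x_u$ according to the assignment of edges from Lemma 5.1. This is a feasible point.

*Gap.* Fix a feasible point and weights $w\ge0$. Let $\mathrm{OPT}$ be the maximum weight of an independent set in $G[W]$. The vertices of $I^*$ contribute at most $\mathrm{OPT}$ to the objective. We round the rest.

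Call the nodes on one side of $B$ *leaves*, and those on the other side *centers*. Each center $\nu'$ independently picks the value $\lambda$ with probability $y_{\nu',\lambda}$, and no value with the remaining probability.

Consider $u\in W'$, with leaf $\nu$, that gives $\lambda$ to its center $\nu'$. If $\nu'$ picked $\lambda$, make $u$ *active* with probability
$$\frac{x_{u,\nu}}{2(d+1)\,y_{\nu',\lambda}},$$
using an independent coin. This is at most $1$ by (5.2). Overall, $u$ is active with probability $x_{u,\nu}/(2d+2)$.

Keep $u$ if it is the only active vertex at its leaf. Kept vertices have distinct leaves and agree at the centers, so they form an independent set.

Condition on $u$ being active. By (5.3), the expected number of active vertices with the same leaf and a different center is at most $d/(2d+2)$. Other active vertices with the same leaf and the same center lie on the same edge, since $B$ is simple, and they give $\lambda$ to $\nu'$. By (5.2), their expected number is at most $1/(2d+2)$. So an active vertex is kept with probability at least $1/2$.

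It follows that $\sum_uw_ux_{u,\nu}\le4(d+1)\,\mathrm{OPT}$, where $\nu$ denotes the leaf of $u$. Adding this bound for the two choices of the side gives $\sum_{u\in W'}w_ux_u\le8(d+1)\,\mathrm{OPT}$. ∎

*Proof of Theorem 1.2.* Let $r=\lceil20/\epsilon^2\rceil$ and $\rho=8d(r)+9$. Choose a prime $Q$ with $\log Q=\Theta(M^{\epsilon/4})$. The graph $G$ has $n\le NDQ^a$ vertices, so
$$\log n=O(m\log Q)=O\big(M^{\epsilon(1+\epsilon)/4}\big).$$
It can be constructed in time $2^{O(M^{\epsilon/2})}$. With probability at least $0.99$, it belongs to $\mathcal H_2(8n,\rho)$ and satisfies (5.1).

We have $(\log n)^{1-\epsilon}=O(M^{\epsilon(1-\epsilon^2)/4})=o(\log Q)$. The ratio between the two cases of (5.1) is $D/(4d)=Q^{\Omega(1)}$. So the assumed algorithm distinguishes the two cases for large $M$. Since $M=O(|\psi|^2)$, Theorem 2.1 completes the proof. ∎

## 6 LPs with Gap $1+\epsilon$ for Independent Set in Hypergraphs

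In this section $Q$ is a large constant, and the vertex set is $V=P\times\mathbb F$.

### 6.1 Consistent sets

Call $I\subseteq V$ *consistent* if every block $\beta$ has a label $g$ such that $g(\sigma)=\lambda$ whenever $\sigma\in S$ and $(\phi_\beta(\sigma),\lambda)\in I$.

An inconsistent set has an inconsistent subset inside $\phi_\beta(S)\times\mathbb F$, for some $\beta$. Call the inconsistent sets of this form *conflicts*. They have at most $Q^3$ elements. There are $N^{O(1)}$ blocks, so all conflicts can be listed in time $N^{O(1)}$.

If $f^*$ exists, its graph $I^*=\{(p,f^*(p)):p\in P\}$ is consistent. Otherwise put $I^*=\emptyset$. Let $K=\lceil2\delta N\rceil$.

**Lemma 6.1.** *Every consistent set has at most $K$ elements or is contained in $I^*$.*

*Proof.* Let $I$ be consistent with $|I|>K$. Every point lies on some surface, so $I$ is the graph of a partial function $f$. For each block, fix a label $g_\beta$ that witnesses consistency.

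For random $\beta$ and $\sigma$, the point $\phi_\beta(\sigma)$ is uniform. So $f$ agrees with $g_\beta$ at $\sigma$ with probability more than $2\delta$. Wrong labels account for at most $\delta$ of this, by Lemma 4.2. Hence $f^*$ exists and equals $f$ on more than $\delta N$ points.

Let $p$ be in the domain of $f$. The lines through $p$ partition $P\setminus\{p\}$. By averaging, one of them contains at least $\delta Q/2>r$ points at which $f=f^*$. By (B1), this line is the image of $\phi_\beta(t,\cdot)$ for some block $\beta$ and some $t\notin\{1,\dots,7\}$. The polynomials $g_\beta(t,\cdot)$ and $f^*\circ\phi_\beta(t,\cdot)$ have degree at most $r$ and agree in more than $r$ places. They are therefore equal, and $f(p)=f^*(p)$. ∎

### 6.2 An approximate uniform matroid

**Lemma 6.2.** *For every integer $L\ge2$ and every $\mu>0$ there is an integer $k$ with the following property. Let $n$ be large, and let $K$ be an integer with $\mu n\le K\le n/2$. In polynomial time one can sample a hypergraph $\mathcal R$ on $n$ vertices, with hyperedges of size at most $k$, such that with probability at least $0.9$:*

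1. *every independent set has at most $(1+1/L)K$ vertices;*
2. *for all nonnegative weights, every set of at most $K$ vertices has an independent subset with at least a $1-1/L$ fraction of its weight.*

*Proof.* Take $\big\lceil n\,\big(n/((1+1/L)K)\big)^k\big\rceil$ independent hyperedges, each formed by $k$ independent uniform vertices.

A fixed set of more than $(1+1/L)K$ vertices is independent with probability at most $e^{-n}$. A union bound over $2^n$ sets gives the first property with probability $1-o(1)$.

Now fix a set of $s=xK$ vertices, where $0<x\le1$. The expected number of hyperedges inside it is at most $2n(1+1/L)^{-k}x^k$. There are at most $(e/(\mu x))^s$ sets of this size. So the probability that one of them contains more than $s/L$ hyperedges is at most
$$\Big[\Big(\frac e\mu\Big)^{L}\cdot\frac{2eL}\mu\cdot\Big(1+\frac1L\Big)^{-k}x^{\,k-L-1}\Big]^{s/L}\le100^{-s},$$
if $k$ is large enough. With probability at least $0.98$, this happens for no $s\le K$.

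In that case, inside any set of at most $K$ vertices, any $j$ hyperedges cover at least $Lj$ vertices. By Hall's theorem, we can give each of these hyperedges $L$ of its vertices, with no vertex given twice. Deleting the lightest of the $L$ vertices of each hyperedge proves the second property. ∎

*Proof of Theorem 1.3.* Let $r=\lceil10/\epsilon\rceil$. Choose a constant prime $Q$, sufficiently large in terms of $r$, with $5\delta<\epsilon$. Choose $L$ with $(L+1)/(L-1)\le1+\epsilon$. Apply Lemma 6.2 to $V$ and $K$, with $\mu=2\delta/Q$, and suppose that the sample $\mathcal R$ has both properties.

Let $H$ have the hyperedges $C\cup R$, for all conflicts $C$ and all $R\in\mathcal R$. A set is independent in $H$ exactly when it is consistent or independent in $\mathcal R$. Put $q=Q^3+k$. For large $M$ we have $K\ge q$.

For $W\subseteq V$, consider the convex hull of the two polytopes
$$[0,1]^{W\cap I^*}\times\{0\}^{W\setminus I^*}\qquad\text{and}\qquad\Big\{x\in[0,1]^W:\sum_vx_v\le(1+1/L)K\Big\}.$$
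It has a formulation of size at most $4|W|+3\le8|W|$. By Lemmas 6.1 and 6.2, it contains every independent set of $H^{(q)}[W]$.

Fix weights $w\ge0$. The maximum over the first polytope is the weight of an independent set. The maximum over the second is at most $1+1/L$ times the weight of the $\min(K,|W|)$ heaviest vertices. By Lemma 6.2, that is at most $(L+1)/(L-1)$ times the optimum. Hence $H^{(q)}\in\mathcal H_q(8n,1+\epsilon)$.

If the circuit is satisfiable, then $\alpha(H^{(q)})\ge|I^*|=N$. Otherwise $\alpha(H^{(q)})\le2K\le5\delta N<\epsilon N$. The assumed algorithm distinguishes these cases. The construction takes time $N^{O(1)}=2^{O(M^{\epsilon/2})}$, and Theorem 2.1 completes the proof. ∎

## 7 Discussion of related problems

In each of the three constructions, the LP can be written down efficiently from the circuit and its satisfying input, or from the knowledge that there is none. One hidden independent set is thus all that separates these LPs from algorithms.

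We have not obtained an exact separation for graphs or for 3-uniform hypergraphs. Section 3 uses hyperedges of size four to prevent two colors from being released at once, and we do not know how to avoid them. It remains open whether vertex cover is hard on graphs with exact polynomial-size LPs. We also do not know whether exact LPs are compatible with hardness of approximation within a constant factor.

Theorems 1.2 and 1.3 use encodings of constant degree, and this is why their reductions take subexponential time. It would be interesting to base them on $\mathrm{NP}\ne\mathrm{RP}$, and to replace the factor in Theorem 1.2 by $n^{\Omega(1)}$.
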